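# Innovation Features: Agnostic Learning under Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce innovation features, a random feature map constructed from unlabeled data. The input is observed many times through heavy Gaussian noise, the predictable part of each observation is subtracted, and low-degree polynomials are applied to what remains. Suppose the inputs follow an unknown log-concave distribution on $\mathbb R^d$ with covariance at most $I$, and the labels are bounded but otherwise arbitrary. We prove that a clipped linear model in these features comes within $\varepsilon$ of the squared risk of the best 1-Lipschitz predictor, in time $\exp(\mathrm{poly}(\log d,1/\varepsilon))$. The competitors include 1-Lipschitz maxout networks of any depth and width. The same construction agnostically learns every function of $q$ halfspaces to error $\mathrm{OPT}+\varepsilon$ in time $\exp(\mathrm{poly}(q,\log d,1/\varepsilon))$. It also learns the input distribution, smoothed at scale $\sigma$, in total variation and in time $\exp(\mathrm{poly}(1/\sigma,\log(d/\varepsilon)))$.

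## 1 Introduction

A linear model on top of a random feature map is trained by convex optimization [1], whereas a deep network is not. It is therefore natural to ask how much of the accuracy of a network can be obtained from features that never see a label. Mroueh, Rennie and Goel [2] pursued this question for maxout networks [3] by drawing the weights of maxout units at random. Their risk bound compares the learned predictor with bounded mixtures of those same units. It leaves open whether a feature map of manageable size can compete with the best trained network.

**Learning with Arbitrary Labels.** Let $(x,y)$ be a random example, with $x\sim\mu$ on $\mathbb R^d$. To learn a class agnostically is to find a predictor whose risk exceeds the least risk in the class by at most $\varepsilon$, whatever the law of $y$ given $x$. When $\mu$ is Gaussian there is a general solution. Lipschitz functions and sets of bounded surface area are approximated by polynomials of degree $\mathrm{poly}(1/\varepsilon)$, so polynomial regression learns them [4, 5].

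**Beyond Gaussian Inputs.** The standard model of inputs without product structure is the class of log-concave distributions, which includes the uniform distribution on every convex body. Here polynomial regression breaks down. Already for the two-sided exponential distribution on the line, polynomials of degree $k$ approximate Lipschitz functions only to order $1/\log k$ [6]. In high dimension, to our knowledge, no algorithm with running time subexponential in $d$ was known for Lipschitz functions under general log-concave inputs.

**Contributions.** We extend the Gaussian theory to all log-concave distributions, at the price of a polynomial in $\log d$ and $1/\varepsilon$ in the exponent. We learn a randomized change of variables that makes the input nearly Gaussian, and apply polynomials afterwards. The main difficulty is that the change of variables must be learned using the very features that it defines.

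Section 2 defines the features and states their approximation property. Section 3 gives the algorithm and the learning guarantees. Section 4 discusses earlier work. The proofs are in Appendices A and B.

## 2 Innovation Features

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure in any dimension is $\gamma$, and $\|F\|_\gamma^2=\int|F|^2d\gamma$. The letters $C,c$ denote positive universal constants. Running time counts samples and arithmetic operations.

Let $\mu$ have a log-concave density with covariance at most $I$, and fix $\sigma,\varepsilon\in(0,1/2]$. With $C_0$ a large universal constant, put
$$T=\sigma^{-2},\qquad R^2=4000d/\varepsilon,\qquad N=\lceil C_0T^2R^4/\varepsilon^2\rceil,\qquad h=T/N,\qquad Q=T\log N .$$

Move the origin to one sample point. By Markov's inequality, with probability $0.99$ the ball of radius $R$ then has mass at least $1-\varepsilon/20$. We discard the examples outside this ball. Until the end of the proof of Theorem 2, $\mu$ denotes the conditioned measure. It is log-concave, is supported on $\{|x|\le R\}$, and has covariance at most $2I$.

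Let $g=(g_1,\dots,g_N)$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the example. Form the observations
$$\xi_i=\sqrt h\,x+g_i,\qquad S_i=\xi_1+\dots+\xi_i .$$
Given $\xi_{\le i}$, the law of $x$ is proportional to
$$\exp\big(\sqrt h\langle S_i,x\rangle-hi|x|^2/2\big)\,\mu(dx). \tag{1}$$
Let $a_i(S_i)$ be its mean. The vector $\tilde x=S_N/(N\sqrt h)$ equals $x$ plus independent $\mathcal N(0,\sigma^2I)$ noise. By (1), it is a sufficient statistic for $x$.

**Definition 1 (Innovation Features).** The *innovations* are
$$z_{i+1}=\xi_{i+1}-\sqrt h\,a_i(S_i),\qquad 0\le i<N .$$
Let $\mathrm{clip}$ denote projection onto the ball of radius $2R$. Given polynomial maps $p_i:\mathbb R^{di}\to\mathbb R^d$, the *estimated innovations* are
$$\hat z_{i+1}=\xi_{i+1}-\sqrt h\,\mathrm{clip}\big(p_i(\hat z_{\le i})\big).$$
The *innovation feature map* of degree $k$ is $\Phi(x,g)=H(\hat z)$, where $H$ lists the orthonormal Hermite polynomials of degree at most $k$.

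The maps $\xi\mapsto z$ and $\xi\mapsto\hat z$ are triangular, volume-preserving bijections. Hence every function of $\xi_{\le i}$ is a function of $z_{\le i}$. In particular we write $a_i(S_i)=\Psi_i(z)$. We omit the subscript "$\le i$" in arguments when it is clear.

**Theorem 1 (Low Degree in the Innovations).** *Let $Y\in\mathbb R^{d'}$, $d'\le d$, be any label with $|Y|\le R$. Let $i\le N$, and write $\mathbb E[Y\mid\xi_{\le i}]=F(z_{\le i})$. For every $\Lambda\ge\log N$ there is a polynomial map $p^*$ of degree at most $(Q\Lambda)^C$ such that $\|p^*\|_\gamma\le R$ and*
$$\|p^*-F\|_\gamma+\|\nabla(p^*-F)\|_\gamma\le e^{-\Lambda}.$$

The proof is in Appendix A.

### 2.1 Discussion of the Feature Map

The innovations are nearly Gaussian, whatever $\mu$ is. Theorem 1 says that in these coordinates every conditional expectation has low degree. The degree grows only polylogarithmically with the inverse accuracy.

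Two choices of $Y$ matter. For $Y=y$ and $i=N$ we obtain $\mathbb E[y\mid\tilde x]$, a local average of the labels. Its bandwidth $\sigma$ plays the role that the pool size plays in [2]. For $Y=x$ we find that $\Psi_i$ is nearly a polynomial in $z_{\le i}$. This suggests learning $p_0,p_1,\dots$ in turn, by regressing $x$ on the estimated innovations available so far.

The obstacle is the accumulation of errors. On rare examples $\hat z$ is far from $z$, and polynomials may take huge values there. These examples corrupt the next regression, which creates more such examples.

We prevent this with convex constraints on the Jacobian of $p_i$. Under these constraints, an error that is small with probability $1/2$ is at most polylogarithmic with overwhelming probability. The mass of the bad examples is then bounded afresh at each step.

## 3 Learning with Innovation Features

Let $p$ be a map of $z_1,\dots,z_i$, and let $\partial_lp$ be its Jacobian in the block $z_l$. For an integer $n\ge1$ write $l\vee n=\max(l,n)$, and define
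$$\kappa_{n,l}=\frac{3}{\sqrt h\,(l\vee n)},\qquad J_n(p)(z)=\sum_{l\le i}\big(\|\partial_lp(z)\|-\kappa_{n,l}\big)_+ .$$
This is a convex function of $p$.

The parameters are as follows. Here $C_1,C_2,C_3$ are large universal constants, chosen in this order, and $n(\cdot)$ is the explicit function of Lemma 3. For $s=1,2$,
$$\Lambda_1=30\log N,\qquad K_s=(Q\Lambda_s)^{C_2},\qquad \Lambda_{s+1}=4K_s^2,\qquad D_s=e^{2K_s^2},\qquad n_s=n(4C_1\Lambda_s).$$
Let $k$ be the degree bound of Theorem 1 for $\Lambda=\Lambda_3$, so that $k=Q^{O(1)}$. Let $m=\lceil\exp(Q^{C_3})\rceil$.

**The Algorithm.** For $i=0,\dots,N$, perform the following steps. Use the label $Y=x$ when $i<N$, and $Y=y$ when $i=N$.

1. Draw $m$ fresh examples with fresh noise, and compute $\hat z_{\le i}$ for each. Let $\hat{\mathbb E}$ denote the average over these examples.
2. Choose a weight $\omega\in[0,1]$ for each example so as to maximize $\hat{\mathbb E}\,\omega$, subject to
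$$\hat{\mathbb E}\big[\omega\,H(\hat z_{\le i})H(\hat z_{\le i})^\top\big]\preceq 2D_1I. \tag{2}$$
3. Let $p_i$ minimize
$$\hat{\mathbb E}\big[\omega\big(U(p(\hat z))-\langle Y,p(\hat z)\rangle\big)\big] \tag{3}$$
over polynomial maps of degree at most $k$ with $\|p\|_\gamma\le2R$. Here $U$ is the Huber function, defined by $U(0)=0$ and $\nabla U=\mathrm{clip}$. When $i<N$, also impose
$$\|J_1(p)\|_\gamma\le e^{-K_2^2},\qquad \|J_{n_s}(p)\|_\gamma\le e^{-C_1\Lambda_s}\quad(s=1,2). \tag{4}$$

All these programs are convex, and only the last round uses labels. That round produces a linear model $p_N(\hat z)=\langle\alpha,\Phi(x,g)\rangle$. Let $\hat y(x,g)$ be its truncation to $[-1,1]$.

**Theorem 2 (Learning with Innovation Features).** *Let $\mu$ be any log-concave density on $\mathbb R^d$ with covariance at most $I$, and let $y\in[-1,1]$ be an arbitrary label. The algorithm runs in time*
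$$\exp\big((\sigma^{-1}\log(2d/\varepsilon))^C\big).$$
*With probability at least $0.9$, both of the following hold.*

1. $\mathbb E\big(\hat y(x,g)-\mathbb E[y\mid\tilde x]\big)^2\le\varepsilon$.
2. *The maps $p_0,\dots,p_{N-1}$ give a sampler whose output is within total variation distance $\varepsilon$ of $\mu*\mathcal N(0,\sigma^2I)$.*

Knowing $\mathbb E[y\mid\tilde x]$ is enough to compete with every predictor that is stable under noise. Let $\mathcal F_\Gamma$ be the closure in $L^1(\mu)$ of the Lipschitz functions $f:\mathbb R^d\to[-1,1]$ with $\mathbb E_\mu|\nabla f|\le\Gamma$. We consider two risks:

- the squared risk $\mathcal E(f)=\mathbb E(y-f(x))^2$ with $y\in[-1,1]$, for which we put $L=4$;
- the margin risk $\mathcal E(f)=\mathbb E\,V(yf(x))$ with $y\in\{-1,1\}$, where $V:[-1,1]\to[0,1]$ is a known $L$-Lipschitz loss and $L\ge1$.

**Theorem 3 (Agnostic Learning).** *Let $\mu$ be an unknown log-concave density on $\mathbb R^d$, and let the law of $y$ given $x$ be arbitrary. Each of the following can be achieved with probability at least $0.8$.*

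1. *Suppose $\mathrm{Cov}\,\mu\preceq I$ and $\Gamma\ge1$. For either risk, in time $\exp((L\Gamma\log(2d)/\varepsilon)^C)$ one finds $\hat f$ with*
$$\mathcal E(\hat f)\le\inf_{f\in\mathcal F_\Gamma}\mathcal E(f)+\varepsilon .$$
2. *For binary labels, in time $\exp((q\log(2d)/\varepsilon)^C)$ one finds a classifier with error at most $\mathrm{OPT}+\varepsilon$. Here $\mathrm{OPT}$ is the least error of any Boolean function of $q$ affine halfspaces.*

Both theorems are proved in Appendix B.

**Remark 1.** After truncation to $[-1,1]$, every $\Gamma$-Lipschitz maxout network belongs to $\mathcal F_\Gamma$, regardless of its depth, width and pool sizes. The comparison class of [2], with coefficient bound $A$ and pool size $q$, consists of $A\sqrt{2\log(2q)}$-Lipschitz functions, so it is covered as well.

**Remark 2.** For statistical query algorithms, a power of $1/\varepsilon$ in the exponent is necessary even for one halfspace under the Gaussian distribution [7].

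## 4 Related Work

**Agnostic Learning.** Polynomial regression for halfspaces is due to Kalai, Klivans, Mansour and Servedio [4]. The Gaussian surface area theorem is due to Klivans, O'Donnell and Servedio [5], and was sharpened in [8]. Theorem 3 is its log-concave counterpart, with $\mathbb E|\nabla f|$ as the surface area.

Kane, Klivans and Meka [9] treat functions of $q$ halfspaces under log-concave inputs. Their running time is polynomial in $d$ for fixed $q$ and $\varepsilon$, which ours is not. However, their exponent is at least exponential in $1/\varepsilon$, and it grows faster still with $q$. Recent algorithms that avoid polynomial regression give constant-factor approximations, for one halfspace [10] and for functions of a constant number of halfspaces [11]. Bizeul and Klartag [12] study Lipschitz regression under log-concave measures, with guarantees governed by the rate of polynomial approximation under $\mu$.

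**Learning Distributions.** General log-concave density estimation has exponential cost in the dimension; see [13]. Gatmiry, Kelner and Lee [14] and Chen, Kontonis and Shah [15] learn Gaussian mixtures by estimating denoisers with piecewise polynomials. Our induction over noise levels follows the plan of [14]. The transfer of low-degree approximation through a sampler and its inverse appears, for Boolean graphical models, in [16].

**Tools.** Innovations come from filtering theory [17], and (1) is Eldan's stochastic localization [18]. Mikulincer and Shenfeld [19] bound the first derivative of the corresponding transport from Wiener space; Theorem 1 needs derivatives of all orders. The iterated Poincaré argument of Lemma 2 appears in work of Liu and Li [20]. Lemma 3 is a version of a standard covariance estimate; see [21]. The reweighting (2) is spectral outlier removal [22], and (3) is a matching loss [23].

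## 5 Conclusion

Under any log-concave input distribution with bounded covariance, features learned without labels allow a linear model to compete with all Lipschitz networks, in time quasi-polynomial in the dimension. The exponent $C$ is large, and we make no claim of practicality. Whether time $d^{\mathrm{poly}(1/\varepsilon)}$ is possible, as it is for Gaussian inputs, remains open.

## Appendix A: Proof of Theorem 1

We use two published facts about a log-concave probability measure $\nu$ on $\mathbb R^d$.

- **(F1)** [24] $\mathrm{Var}_\nu f\le\psi^2\|\mathrm{Cov}\,\nu\|\,\mathbb E_\nu|\nabla f|^2$, where $\psi^2=C\log(2d)\ge1$.
- **(F2)** [25, 26] Suppose the density of $\nu$ is $e^{-t|x|^2/2}$ times a log-concave function. Then $\mathrm{Cov}\,\nu\preceq I/t$. Moreover, $\mathbb E|f(x)-f(x')|\le Ct^{-1/2}\mathbb E_\nu|\nabla f|$ for independent $x,x'\sim\nu$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the true law of the data and the noise. Put $\tau=4hR^2$, so that $N\tau^2\le\varepsilon^2/100$.

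**Lemma 1 (The Innovations Are Nearly Gaussian).** *Given the past, $z_{i+1}$ has mean zero, and its relative entropy with respect to $\gamma$ is at most $\tau^2/2$. For every measurable $\mathcal A$,*
$$\mathbb P(z\in\mathcal A)^2\le2\gamma(\mathcal A),\qquad\gamma(\mathcal A)^2\le2\,\mathbb P(z\in\mathcal A).$$

*Proof.* Given the past, $z_{i+1}=g_{i+1}+v$, where $v=\sqrt h(x-a_i)$ is centered and $|v|^2\le\tau$. Its density relative to $\gamma$ is $\varrho(z)=\mathbb E_ve^{\langle z,v\rangle-|v|^2/2}$. With $v'$ an independent copy of $v$, Hoeffding's lemma gives
$$\int\varrho^2d\gamma=\mathbb Ee^{\langle v,v'\rangle}\le e^{\tau^2/2}.$$
This bounds the relative entropy. Jensen's inequality gives $\varrho\ge e^{-\tau/2}$, so
$$\int\varrho^{-1}d\gamma=1+\int\frac{(\varrho-1)^2}{\varrho}\,d\gamma\le e^{\tau^2}.$$
Integrating one block at a time, both the square and the reciprocal of the joint density have $\gamma$-integral at most $e^{N\tau^2}\le2$. Cauchy–Schwarz finishes the proof. ∎

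**Lemma 2 (Derivatives of a Tilted Mean).** *Let $\nu$ be log-concave with bounded support, and let $\beta^2\ge\psi^2\|\mathrm{Cov}\,\nu\|$. For $u\in L^2(\nu)$ put $G(\theta)=\mathbb E_\nu[ue^{\langle\theta,x\rangle}]/\mathbb E_\nu e^{\langle\theta,x\rangle}$. Then for $r\ge1$,*
$$|\nabla^rG(0)|\le r!\,\beta^r(\mathrm{Var}_\nu u)^{1/2}.$$

*Proof.* Define symmetric tensors $P_r(x)$ by
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb E_\nu e^{\langle\theta,x\rangle}}=\sum_r\langle P_r(x),\theta^{\otimes r}\rangle .$$
Taking expectations shows that $\mathbb E_\nu P_r=0$ for $r\ge1$. Differentiating in $x_j$ shows that $\partial_{x_j}\langle A,P_r\rangle=\langle A_j,P_{r-1}\rangle$ for every symmetric tensor $A$, where $A_j$ is its $j$-th slice.

By (F1) and induction on $r$, $\mathbb E_\nu\langle A,P_r\rangle^2\le\beta^{2r}|A|^2$. Take $A=\nabla^rG(0)/r!=\mathbb E_\nu[(u-\mathbb E_\nu u)P_r]$ and apply Cauchy–Schwarz. ∎

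Let $B_l$ be the covariance of $\sqrt h\,x$ given $\xi_{\le l}$, viewed as a function of $z$. By (F2), $\|B_l\|\le1/l$ everywhere. Define
$$\mathcal G_n=\{z:\ \|B_l\|\le1/(l\vee n)\ \text{ for }1\le l\le N\}.$$
Thus $\mathcal G_1$ is the whole space.

**Lemma 3 (Covariance at Early Times).** *For $\Lambda\ge\log N$ let $n=n(\Lambda)=\max(1,\lfloor c_0/(h\psi^4\Lambda)\rfloor)$, where $c_0$ is a small universal constant. Then*
$$hn\le1,\qquad 1\le N/n\le CT\psi^4\Lambda,\qquad\gamma(\mathcal G_n^c)\le e^{-\Lambda}.$$

*Proof.* Only the last claim needs proof, and only for $n>1$.

Embed the observations in the process $tx+W_t$, where $W$ is a Brownian motion. Let $A_t$ be the posterior covariance of $x$, so that $B_l=hA_{hl}$. The equation of stochastic localization [18] reads
$$dA_t=\sum_j\Theta_j\,d\widetilde W^j_t-A_t^2\,dt .$$
Here $\widetilde W$ is a Brownian motion, and the symmetric matrices $\Theta_j$ are the slices of the third centered moment of the posterior.

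Let $\zeta$ be the first time at which $\|A_t\|=4$. Apply Lemma 2 with $r=2$ and $u$ linear. It gives $\sum_j\Theta_j^2\preceq C\psi^4I$ before time $\zeta$.

For $A\succeq0$ and symmetric $\Theta$ we have $\mathrm{tr}(A^a\Theta A^b\Theta)\le\mathrm{tr}(A^{a+b}\Theta^2)$, as one sees by diagonalizing $A$. So for an integer $r\ge2$, Itô's formula bounds the drift of $\mathrm{tr}A_t^r$ before $\zeta$ by
$$Cr^2\psi^4\,\mathrm{tr}A_t^{r-2}\le Cr^2\psi^4(d+\mathrm{tr}A_t^r).$$
Since $A_0\preceq2I$, Grönwall's inequality gives
$$4^r\,\mathbb P(\zeta\le t)\le2d\,2^re^{Cr^2\psi^4t}.$$

Take $t=hn\le c_0/(\psi^4\Lambda)$ and $r=\lfloor c/(\psi^4t)\rfloor$. For small $c_0$ this gives $\mathbb P(\zeta\le t)\le e^{-2\Lambda}/2$. If $\zeta>t$, then $\|B_l\|\le4h\le1/n$ for all $l\le n$. Lemma 1 transfers the bound to $\gamma$. ∎

**Lemma 4 (Derivatives in the Innovations).** *Let $1\le n\le N$, and let $F$ be as in Theorem 1.*

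1. *Everywhere, $\|\partial_l\Psi_i\|\le1/(\sqrt h\,l)$. On $\mathcal G_n$, $\|\partial_l\Psi_i\|\le\kappa_{n,l}$.*
2. *On $\mathcal G_n$, $|\nabla^rF|\le R\sqrt d\,r!\,\rho_n^{-r}$ for all $r\ge1$, where $\rho_n^{-1}=2e^2\psi^3(N/n)^{7/2}$.*

*Proof.* Put $b_l=\sqrt h\,a_l$, so that $\nabla b_l=B_l$. Then
$$S_i=z_1+\dots+z_i+b_0+\sum_{l=1}^{i-1}b_l(S_l). \tag{5}$$

*Part 1.* Differentiating (5) gives
$$\partial_l\Psi_i=h^{-1/2}B_i(I+B_{i-1})\cdots(I+B_l).$$
The two bounds follow from
$$\prod_{j=l}^{i-1}\Big(1+\frac1j\Big)=\frac il,\qquad\prod_{j=l}^{i-1}\Big(1+\frac1{j\vee n}\Big)\le e\,\frac{i\vee n}{l\vee n}.$$

*Part 2.* For a vector-valued map $G$, at a given point, put
$$[G]_r=\sup_{|v|=1}|\nabla^r\langle v,G\rangle|/r! .$$
This is the operator norm of the $r$-th Taylor coefficient, regarded as a map from vectors to tensors. Operator norms multiply under tensor products, and symmetrization is a contraction. Composing Taylor series therefore gives
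$$[G'\circ G]_r\le\sum_{j\ge1}[G']_j\sum_{\substack{r_1+\dots+r_j=r\\ r_1,\dots,r_j\ge1}}[G]_{r_1}\cdots[G]_{r_j}. \tag{6}$$

Fix a point of $\mathcal G_n$. Put $\beta^2=\psi^2/n$ and $u_i=\sum_{r\ge1}[S_i]_r\rho_n^r$. We have $[b_l]_1\le1/(l\vee n)$. Lemma 2, applied to the posterior of $\sqrt h\,x$, gives $[b_l]_j\le\beta^{j+1}$. By (5) and (6),
$$u_i\le\rho_n\sqrt N+\sum_{l<i}\Big(\frac{u_l}{l\vee n}+\sum_{j\ge2}\beta^{j+1}u_l^j\Big).$$

We show by induction that $u_i\le\bar u:=1/(2N\beta^3)$. Note that $\beta\bar u\le1/2$. If $u_l\le\bar u$, the inner sum is at most $2\beta^3u_l^2\le u_l/N\le u_l/(l\vee n)$. Also $\sum_{l\le N}1/(l\vee n)\le\log(eN/n)$. The discrete Grönwall inequality now gives
$$u_i\le\rho_n\sqrt N\,(eN/n)^2=\bar u .$$

Each coordinate of $F$ has the form $G(S_i)$, with $[G]_j\le R\beta^j$ by Lemma 2. By (6),
$$\sum_{r\ge1}[G\circ S_i]_r\rho_n^r\le R\sum_{j\ge1}(\beta\bar u)^j\le R .$$
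Summing squares over the at most $d$ coordinates proves the claim. ∎

*Proof of Theorem 1.* Let $r=\lceil3\Lambda\rceil$ and $n=n(10r\log N)$. Apply Lemma 4 with this $n$ on $\mathcal G_n$, and with $n=1$ elsewhere. We have $\rho_1^{-1}\le N^5$ and $\gamma(\mathcal G_n^c)\le N^{-10r}$. Hence
$$\|\nabla^rF\|_\gamma^2\le2R^2d\,(r/\rho_n)^{2r}.$$

Let $F_j$ be the Hermite component of $F$ of degree $j$. Then
$$\|\nabla^rF\|_\gamma^2=\sum_jj(j-1)\cdots(j-r+1)\|F_j\|_\gamma^2 .$$
Take $k'=r+\lceil(er/\rho_n)^4\rceil\le(Q\Lambda)^C$ and $p^*=\sum_{j\le k'}F_j$. Then $\|p^*\|_\gamma\le R$, and
$$\sum_{j>k'}(1+j)\|F_j\|_\gamma^2\le\frac{2\|\nabla^rF\|_\gamma^2}{(k'-r)^{r-1}}\le4R^2d\,e^{-2r}\le\tfrac12e^{-2\Lambda}.$$
The left side equals $\|p^*-F\|_\gamma^2+\|\nabla(p^*-F)\|_\gamma^2$. ∎

## Appendix B: Learning with Innovation Features

Write $\Delta_j=\Psi_j(z)-\mathrm{clip}(p_j(\hat z))$ and $w=\hat z-z$. Then
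$$w_{j+1}=\sqrt h\,\Delta_j . \tag{7}$$
For fixed polynomials $p_j$, the shift $w$ is a function of $z$. It is *predictable*: $w_{j+1}$ depends only on $z_{\le j}$.

We first check that the constraints (4) admit a good solution.

**Lemma 5 (Feasibility).** *We have $\|J_{n_s}(\Psi_i)\|_\gamma\le e^{-C_1\Lambda_s}/8$. The polynomial $p^*$ given by Theorem 1 for $F=\Psi_i$ and $\Lambda=\Lambda_3$ satisfies (4) with each right side divided by four.*

*Proof.* By Lemma 4, $J_n(\Psi_i)$ vanishes on $\mathcal G_n$ and is at most $N^2$ elsewhere. So $J_1(\Psi_i)=0$, and Lemma 3 gives $\|J_{n_s}(\Psi_i)\|_\gamma\le N^2e^{-2C_1\Lambda_s}$. Moreover,
$$J_n(p^*)\le J_n(\Psi_i)+\sqrt N\,|\nabla(p^*-\Psi_i)| ,$$
and the last term has $L^2(\gamma)$ norm at most $\sqrt Ne^{-4K_2^2}$. ∎

**Lemma 6 (Predictable Shifts).** *Let $z\sim\gamma$, and let $v$ be a predictable shift with $|v|\le K$. Then $\mathbb E_\gamma X(z+v)\le e^{K^2/2}\|X\|_\gamma$ for every $X\ge0$.*

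*Proof.* Let $\mathcal L=e^{-\langle v,z\rangle-|v|^2/2}$. Integrating block by block shows that $z+v$ has law $\gamma$ under $\mathcal L\,d\gamma$, and that $\mathbb E_\gamma\mathcal L^{-1}\le e^{K^2}$. Apply Cauchy–Schwarz to the product of $X(z+v)\mathcal L^{1/2}$ and $\mathcal L^{-1/2}$. ∎

The next lemma stops the errors from accumulating. It assumes only constant accuracy with constant probability.

**Lemma 7 (Gaussian Domination).** *Suppose that $p_0,\dots,p_{i-1}$ satisfy (4) and*
$$\gamma\big(|p_j-\Psi_j|\le2\big)\ge1/2\qquad(j<i). \tag{8}$$
*Let $\varphi$ be the density of $\hat z_{\le i}$ relative to $\gamma$. Then $\mathbb P(\varphi(\hat z)>D_s)\le e^{-\Lambda_s}$ for $s=1,2$.*

*Proof.* Fix $s$, and drop it from $\Lambda_s,K_s,D_s,n_s$. Only the blocks $1,\dots,i$ are considered. In Steps 1–3 we take $z\sim\gamma$.

**Step 1: the error at the true innovations.** Fix $j<i$ and let $f=|p_j-\Psi_j|$. Since $\sum_l\kappa_{n,l}^2\le18/(hn)$, almost everywhere
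$$|\nabla f|\le\ell+X,\qquad\ell=9/\sqrt{hn},\qquad X=J_n(p_j)+J_n(\Psi_j).$$
By (4) and Lemma 5, $\|X\|_\gamma\le2e^{-C_1\Lambda}$. Split $\nabla f=G_1+G_2$ with $|G_1|\le\ell$ and $|G_2|\le X$.

We use the rotation argument of Maurey and Pisier. Let $z'$ be an independent copy of $z$, and put $z_\theta=z\sin\theta+z'\cos\theta$. For each $\theta$, the vectors $z_\theta$ and $\dot z_\theta$ are independent standard Gaussians. We have
$$f(z)-f(z')=I_1+I_2,\qquad I_a=\int_0^{\pi/2}\langle G_a(z_\theta),\dot z_\theta\rangle\,d\theta .$$
By Jensen's inequality, $\mathbb E_\gamma e^{\lambda I_1}\le e^{\lambda^2\pi^2\ell^2/8}$ and $\mathbb E_\gamma I_2^2\le3\|X\|_\gamma^2$. By (8), $f(z')\le2$ with probability at least $1/2$. Therefore
$$\gamma\big(f>8\ell\sqrt\Lambda+3\big)\le2e^{-12\Lambda}+24e^{-2C_1\Lambda}.$$
Put $b=77\sqrt{\Lambda/(hn)}$. Outside a set of measure $e^{-4\Lambda}$,
$$|p_j(z)-\Psi_j(z)|\le b-2\qquad\text{for all }j<i. \tag{9}$$

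**Step 2: two truncated shifts.** Put $K'=77e^3\sqrt\Lambda\le K/2$. Define an early shift $w'$ and a late shift $w''$ as follows.

- For $l\le n$, let $w'_l=w_l$ as long as $\sum_{j\le l}|w_j|^2\le K'^2$.
- For $l>n$, let $w''_l=w_l$ as long as $\sum_{n<j\le l}|w_j|^2\le K^2/4$.

All other blocks are zero. Both shifts are predictable, with $|w'|\le K'$ and $|w''|\le K/2$. Consider the conditions
$$\int_0^1J_n(p_j)(z+tw')\,dt\le\frac1{K'},\qquad\int_0^1J_1(p_j)(z+w'+tw'')\,dt\le\frac1K\qquad(j<i). \tag{10}$$
By Lemma 6, (4) and Markov's inequality, they fail with probability at most
$$NK'e^{K'^2/2-C_1\Lambda}+NKe^{-K^2/2}.$$
Since $K'$ does not depend on $C_1$, this is at most $e^{-4\Lambda}$ when $C_1$ and $C_2$ are large.

**Step 3: no truncation occurs.** Assume (9) and (10). Suppose inductively that $w=w'+w''$ on the blocks up to $j$.

Move from $z$ to $z+w'$, and then to $z+w'+w''$. The second segment changes only blocks $l>n$, for which $\kappa_{1,l}=\kappa_{n,l}$. By (10),
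$$|p_j(\hat z)-p_j(z)|\le2+\sum_{l\le j}\kappa_{n,l}|w_l| .$$
Clipping does not increase the distance to $\Psi_j(z)$. So (7) and (9) give
$$|\Delta_j|\le b+\sum_{l\le j}\frac{3|\Delta_{l-1}|}{l\vee n}.$$

The same inequality holds at all earlier indices. By the discrete Grönwall inequality, $|\Delta_j|\le e^3b$ if $j<n$, and $|\Delta_j|\le(eN/n)^3b$ in general.

Through block $j+1$, the early part of $w$ therefore has norm at most $\sqrt{hn}\,e^3b=K'$. The late part has norm at most
$$\sqrt{hN}\,(eN/n)^3b\le C\sqrt\Lambda\,(N/n)^{7/2}\le K/2 ,$$
by Lemma 3 and the choice of $C_2$. This completes the induction. Thus $\hat z=z+w'+w''$ outside a set of $\gamma$-measure $e^{-3\Lambda}$.

**Step 4: domination.** The set $\mathcal A=\{\varphi>D\}$ has $\gamma(\mathcal A)\le1/D$. By Step 3 and Lemma 6,
$$\gamma\{z:\hat z\in\mathcal A\}\le e^{-3\Lambda}+e^{K^2/2}D^{-1/2}\le2e^{-3\Lambda}.$$
Lemma 1 gives $\mathbb P(\hat z\in\mathcal A)\le2e^{-3\Lambda/2}\le e^{-\Lambda}$. ∎

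Put $\eta=e^{-\Lambda_1}=N^{-30}$ and $\delta=N^{-10}$. From now on, $\|\cdot\|_2$ is the $L^2$ norm under the true law of a fresh example and its noise.

**Lemma 8 (One Round).** *Suppose the conclusion of Lemma 7 holds at round $i$, and let $F(z)=\mathbb E[Y\mid\xi_{\le i}]$. The round can be carried out in time $\exp(Q^{O(1)})$. With probability at least $1-1/(100N)$, its output satisfies the constraints and*
$$\|\mathrm{clip}(p_i(\hat z))-F(z)\|_2\le\|F(\hat z)-F(z)\|_2+\delta .$$

*Proof.* **Sampling and optimization.** There are $M\le(dN+1)^k$ features. Since $|\hat z|\le|g|+3R\sqrt T$, the fourth moments of $|H|$ and $|\nabla H|$ are $\exp(Q^{O(1)})$, both at $\hat z$ and under $\gamma$.

Consider the families $|\mathrm{clip}(p(\hat z))-F(z)|^2$ and $J_n(p)^2$, indexed by $\|p\|_\gamma\le2R$. They are Lipschitz in the at most $dM$ coefficients of $p$, and their Lipschitz constants have second moment $\exp(Q^{O(1)})$. By the usual covering bound, their sample averages are uniformly within $\exp(Q^{O(1)})/\sqrt m$ of their means, with the required probability. The $O(1)$ does not depend on $C_3$, so for large $C_3$ these errors are negligible.

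In particular, we can enforce (4) by imposing its sample version under $\gamma$, with the right sides halved. Let $p^*$ be the polynomial of Theorem 1 for $F$ and $\Lambda_3$. By Lemma 5, a ball of radius $\exp(-Q^{O(1)})$ around $p^*$ is feasible. The ellipsoid method then solves both programs to additive error $\eta$ within the stated time.

**The weights.** The choice $\omega=\mathbf 1\{\varphi(\hat z)\le D_1\}$ has $\mathbb E\,\omega\ge1-\eta$ and $\mathbb E[\omega HH^\top]\preceq D_1I$. By Chebyshev's inequality, on the sample it satisfies (2) and has average at least $1-2\eta$. So the computed weights satisfy $\hat{\mathbb E}(1-\omega)\le3\eta$.

**The loss.** For $|a|\le R$ put
$$W(v,a)=U(v)-\langle a,v\rangle+|a|^2/2 .$$
As a function of $v$ it is convex, with minimum $0$ at $v=a$. Its gradient $\mathrm{clip}(v)-a$ is 1-Lipschitz and bounded by $3R$. Hence, for all $v$ and $v'$,
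$$\tfrac12|\mathrm{clip}(v)-a|^2\le W(v,a)\le\tfrac12|v'-a|^2+3R|v-v'|. \tag{11}$$

Identify $p$ with its Hermite coefficients. Up to a constant, the objective (3) equals
$$\hat{\mathbb E}\big[\omega\,W(p(\hat z),F(z))\big]-\langle Z,p\rangle,\qquad Z=\hat{\mathbb E}\big[\omega\,(Y-F(z))\otimes H(\hat z)\big].$$
The weights depend only on the observations $\xi_{\le i}$ of the examples. Given these, the summands of $Z$ are independent and centered. So (2) gives $\mathbb E|Z|^2\le2R^2D_1M/m\le\eta^2$.

Compare $p_i$ with $p^*$, and use (11) with $v'=F(\hat z)$. The removed weight costs at most $9R^2\cdot3\eta$. We obtain
$$\hat{\mathbb E}|\mathrm{clip}(p_i(\hat z))-F(z)|^2\le\hat{\mathbb E}|F(\hat z)-F(z)|^2+6R\,\hat{\mathbb E}\big[\omega|p^*-F|(\hat z)\big]+6R|Z|+29R^2\eta. \tag{12}$$

**The approximation term.** Split the examples according to whether $\varphi(\hat z)\le D_2$.

- The examples with $\varphi(\hat z)\le D_2$ contribute at most $\sqrt{D_2}\,e^{-\Lambda_3}\le\eta$ to the expectation of $\hat{\mathbb E}[\omega|p^*-F|(\hat z)]$.
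- The other examples have expected frequency at most $e^{-\Lambda_2}$. By (2), $\hat{\mathbb E}[\omega|p^*(\hat z)|^2]\le2D_1R^2$. By Cauchy–Schwarz and $|F|\le R$, they contribute at most $3R\sqrt{D_1}\,e^{-\Lambda_2/2}\le3R\eta$.

By Markov's inequality, the last three terms of (12) sum to at most $CNR^2\eta\le\delta^2/2$, with the required probability. Replacing the two remaining sample averages by their expectations finishes the proof. ∎

*Proof of Theorem 2.* We prove by induction on $i<N$ that
$$\|\Delta_i\|_2\le(i+1)\delta\qquad\text{and}\qquad\gamma(|p_i-\Psi_i|\le2)\ge1/2 .$$
Assume this for all earlier indices. Then Lemmas 7 and 8 apply at round $i$.

**Bounding the denoising error.** By Lemma 4 and (7),
$$\|\Psi_i(\hat z)-\Psi_i(z)\|_2\le\sum_{l\le i}\frac{\|\Delta_{l-1}\|_2}{l}\le i\delta .$$
Lemma 8 now gives $\|\Delta_i\|_2\le(i+1)\delta$.

Given the past, $\hat z_{j+1}$ is the centered vector $z_{j+1}$ shifted by $\sqrt h\,\Delta_j$. The shift adds $h|\Delta_j|^2/2$ to its relative entropy with respect to $\gamma$. By Lemma 1 and the chain rule,
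$$\mathrm{KL}\big(\mathrm{law}(\hat z_{\le i})\,\|\,\gamma\big)\le\frac{N\tau^2}2+\frac h2\sum_{j<i}\|\Delta_j\|_2^2\le\frac{\varepsilon^2}{50}. \tag{13}$$
By Pinsker's inequality, the total variation distance is at most $\varepsilon/10$.

With probability at least $0.9$ over a fresh example, both $|\Delta_i|<1$ and $|\Psi_i(\hat z)-\Psi_i(z)|<1$. The first inequality shows that clipping was inactive. Hence $|p_i(\hat z)-\Psi_i(\hat z)|\le2$. By (13), the set $\{|p_i-\Psi_i|\le2\}$ has Gaussian measure at least $1/2$. This completes the induction. The bound (13) then also holds for $i=N$.

**Bounding the prediction error.** In the last round, $F(z)=\mathbb E[y\mid\tilde x]$. By Lemma 4 with $n=1$, $F$ is $N^6$-Lipschitz. Also $\|\hat z-z\|_2\le N^2\delta$. Lemma 8 gives
$$\|\hat y-\mathbb E[y\mid\tilde x]\|_2\le2N^{-2}.$$

**The sampler.** Draw $\hat z\sim\gamma$, set $\xi_{i+1}=\hat z_{i+1}+\sqrt h\,\mathrm{clip}(p_i(\hat z_{\le i}))$, and output $\sum_i\xi_i/(N\sqrt h)$. Applied to the true $\hat z$, this map returns $\tilde x$. By (13), the error in total variation is at most $\varepsilon/10$.

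**Removing the conditioning.** Let $O=\{|x|>R\}$, which has probability at most $\varepsilon/20$ under the original law. Restoring $O$ changes the law of $\tilde x$ by at most $\varepsilon/20$ in total variation. It changes $\mathbb E[y\mid\tilde x]$ by at most $2\,\mathbb P(O\mid\tilde x)$. The squared prediction error under the original law is therefore at most $12\,\mathbb P(O)+8N^{-4}\le\varepsilon$.

The failure probabilities of the centering step and of the $N+1$ rounds sum to less than $0.1$. The total time is $\exp(Q^{O(1)})$, which is the stated bound. ∎

*Proof of Theorem 3.* **Part 1.** Let $\sigma=c\varepsilon/(L\Gamma)$. Given $\tilde x$, draw $x'$ from the posterior of $x$, independently of $(x,y)$. The posterior satisfies (F2) with $t=\sigma^{-2}$. Averaging over $\tilde x$ gives
$$\mathbb E|f(x)-f(x')|\le C\sigma\Gamma$$
for Lipschitz $f$ with $\mathbb E_\mu|\nabla f|\le\Gamma$. Both $x$ and $x'$ have law $\mu$, so this extends to the closure $\mathcal F_\Gamma$.

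Now $f(x')$ is a randomized predictor that sees only $\tilde x$. Hence the Bayes risk of predicting $y$ from $\tilde x$ is at most
$$\mathcal E(f)+CL\sigma\Gamma\le\mathcal E(f)+\varepsilon/4 .$$

Let $\bar y=\mathbb E[y\mid\tilde x]$, and apply Theorem 2 with accuracy $\varepsilon^2/64$. For the squared risk, $\hat y$ exceeds the Bayes risk by $\mathbb E(\hat y-\bar y)^2$. For the margin risk, predict a value $t\in[-1,1]$ that minimizes
$$\tfrac{1+\hat y}2\,V(t)+\tfrac{1-\hat y}2\,V(-t)$$
to within $\varepsilon/8$. This exceeds the Bayes risk by at most $\mathbb E|\hat y-\bar y|+\varepsilon/8\le\varepsilon/4$.

The predictor still depends on $g$. Its risk, averaged over $g$, is at most $\inf_{\mathcal F_\Gamma}\mathcal E+\varepsilon/2$. Since risks are bounded and nonnegative, a fraction $c\varepsilon$ of the values of $g$ give risk at most $\inf_{\mathcal F_\Gamma}\mathcal E+3\varepsilon/4$. Draw $C/\varepsilon$ values of $g$, and keep the best one on a validation sample of size $\mathrm{poly}(1/\varepsilon)$.

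**Part 2.** The class is affinely invariant. Using $\mathrm{poly}(d)$ samples, change coordinates so that $I/2\preceq\mathrm{Cov}\,\mu\preceq I$. A log-concave density on the line with variance $v$ is at most $v^{-1/2}$ [27]. So each affine function $\ell_j$ with unit gradient has density at most $\sqrt2$ under $\mu$.

Take the multilinear extension of the Boolean function, and replace each $\mathrm{sign}(\ell_j)$ by the truncation of $\ell_j/t$ to $[-1,1]$. The resulting function $f_t$ satisfies
$$\mathbb E|\nabla f_t|\le\sum_{j\le q}\frac{\mathbb P(|\ell_j|\le t)}{t}\le3q .$$
It converges in $L^1(\mu)$ to the given classifier as $t\to0$, so that classifier lies in $\mathcal F_{3q}$. Apply Part 1 with $V(t)=(1-t)/2$. The prediction may then be taken to be $\mathrm{sign}(\hat y)$, and the risk is the classification error. ∎

## References

[1] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

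[2] Y. Mroueh, S. Rennie, V. Goel. Random maxout features. arXiv:1506.03705.

[3] I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, Y. Bengio. Maxout networks. ICML 2013.

[4] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[5] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[6] P. Bizeul, B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.

[7] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.

[8] L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

[9] D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. COLT 2013.

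[10] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

[11] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[12] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

[13] I. Diakonikolas, D. Kane, A. Stewart. Learning multivariate log-concave distributions. COLT 2017.

[14] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.

[15] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.

[16] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Learning $\mathsf{AC}^0$ under graphical models. Preprint, 2026.

[17] T. Kailath. An innovations approach to least-squares estimation, Part I. IEEE Trans. Automat. Control, 1968.

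[18] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[19] D. Mikulincer, Y. Shenfeld. The Brownian transport map. Probab. Theory Related Fields, 2024.

[20] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

[21] B. Klartag, J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. GAFA, 2022.

[22] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.

[23] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS 1995.

[24] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[25] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[26] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math., 1996.

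[27] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
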